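\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[total={6.4in,8.6in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Reg}{\mathrm{Reg}}

\begin{document}

\title{\bf On Learning the Optimal Treatment Initiation Time under Unmeasured Confounding: Sharp Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Methods that learn when to start treatment usually assume that the timing is unconfounded. We study the hazard model of Chen et al.\ (2021) without this assumption. A bounded unmeasured risk factor may depend on the covariates and may drive the assigned time through an unspecified mechanism. There is no instrument, and the assignment is missing for patients who die while waiting. If the baseline hazard is constant on one known interval of later follow-up, the minimax regret is of exact order $(\log n/n)^{s/(2s+p+3)}$ for $p$ covariates and smoothness $s$. This holds for restricted mean residual lifetime and for restricted mean survival time. The same rate is optimal for the treatment effect and the counterfactual survival curves. Confounding and missing assignments together thus cost as much as two extra covariates. With no information on the baseline hazard, the optimal regime remains identified under an overlap condition whenever timing affects the hazard. However, at the unconfounded model the shortest confidence band that is valid under confounding has width of exact order $\log\log n/\log n$.
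\end{abstract}

\section{Introduction}

A physician who schedules adjuvant chemotherapy or antiretroviral therapy knows more about the patient than a registry records. One patient is hurried because the disease looks aggressive, and another is delayed because recovery from surgery is slow. A comparison of early and late starters then mixes the effect of timing with the reasons for it.

Chen et al.\ (2021) formulated the choice of an individualized initiation time within a window $[0,a_0]$. They evaluated a regime by the restricted mean residual lifetime at $a_0$ and justified this criterion by the hazard model
\begin{equation}
\lambda_0(t)\exp[\mu_0(x)+I(t\ge a)Q\{a-d_0(x)\}H_0(x)]. \label{source}
\end{equation}
Here $a$ is the initiation time and $d_0(x)$ is the best time for covariate value $x$. Their method assumes no unmeasured confounding, as do those of Hu et al.\ (2018) and Nie et al.\ (2021). We ask how well the best time can be learned when $\mu_0$ also depends on unrecorded variables that influence the assignment.

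The difficulty is that the assignment is seen only if the patient lives to receive treatment. The untreated risk of the patients assigned to a given time therefore cannot be read off from their own records.

The closest earlier work is the timing-of-events theory of Abbring and van den Berg (2003), who showed that treatment effects on a hazard can be identified without an instrument. Their single-spell results allow richer effects than (\ref{source}) and unbounded frailties. They require a mixed proportional hazards model for the treatment time, covariates that shift both hazards, and frailties independent of those covariates, and they give no rates. Beyhum et al.\ (2022) treat the same pattern of missingness with an instrument and estimate a parametric effect. Elbers and Ridder (1982) identify a baseline hazard through independence of frailty and covariates. Ridder and Woutersen (2003) showed that a local restriction on the baseline hazard can greatly improve the attainable rate, and our Condition C3 is in that spirit.

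This article uses no model for the assignment, no instrument, and no independence between frailty and covariates. It makes three contributions. First, it shows that the effect of timing is identified, because deaths among waiting patients satisfy a Volterra equation that can be solved backward from $a_0$. Second, and mainly, it determines the minimax regret, including its logarithmic factor, when the baseline hazard is known on one interval. Third, it shows that without such knowledge no polynomial rate is possible, and it finds the exact order of the width of valid confidence bands at model (\ref{source}).

Section 2 gives the model and the estimator, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix. They do not use the asymptotic results of Chen et al.\ (2021).

\section{Methodology}

\subsection{Definitions}

Fix $0<a_0<\tau$. A patient has covariates $X\in\mathcal X=[0,1]^p$, where $p\ge0$, an assigned time $A^*\in[0,a_0]$, and an unmeasured risk factor $Z>0$. Given $X=x$ and $Z=z$, the potential survival time $T^*(a)$ has hazard
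\begin{equation}
z\,\lambda_0(t)\,r(a,x)^{I(t\ge a)},\qquad 0\le t\le\tau. \label{model}
\end{equation}
Model (\ref{source}) is the case $Z=e^{\mu_0(X)}$ and $\log r=Q\{a-d_0(x)\}H_0(x)$. We assume that $T=T^*(A^*)$ and $\{T^*(a)\}\perp A^*\mid(X,Z)$. The joint law of $(Z,A^*,X)$ is written $\Pi_{a,x}(dz)\,da\,dx$ and is unknown. The parameter is $\theta=(\lambda_0,r,\Pi)$.

The censoring time $C\le\tau$ is independent of $(T,A^*,X)$, with unknown $S_C(t)=\pr(C\ge t)$. We observe $n$ independent copies of $(X,A,\tilde T,\Delta)$. Here $\tilde T=\min(T,C)$ and $\Delta=I(T\le C)$, while $A=A^*$ if $A^*\le\tilde T$ and $A=\infty$ otherwise.

Write
\[
\Lambda(t)=\int_0^t\lambda_0,\quad \rho=1/r,\quad
\ell_{a,x}(u)=\int e^{-zu}\,\Pi_{a,x}(dz),\quad f(a,x)=\ell_{a,x}(0).
\]
The counterfactual survival function is
\begin{equation}
S(t;a,x)=\pr\{T^*(a)\ge t\mid X=x\}
=\frac{\int_0^{a_0}\ell_{a',x}[\Lambda(t\wedge a)+r(a,x)\{\Lambda(t)-\Lambda(a)\}_+]\,da'}{\int_0^{a_0}f(a',x)\,da'}. \label{S}
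\end{equation}
For a fixed $t_0\in[0,a_0]$ and a regime $d:\mathcal X\to[0,a_0]$, define
\[
m(a,x)=\int_{t_0}^\tau\frac{S(t;a,x)}{S(t_0;a,x)}\,dt,\qquad
\Reg_\theta(d)=E\big[\max_a m(a,X)-m\{d(X),X\}\big].
\]
The choice $t_0=a_0$ gives the criterion of Chen et al.\ (2021), and $t_0=0$ gives restricted mean survival time.

Let $q(a,t,x)$, for $t\ge a$, be the density of $(A^*,X)$ on the event $T\ge t$. Let $g(t,x)$, for $t\le a_0$, be the density of $(T,X)$ on the event $T<A^*$. Then
\[
q(a,t,x)=\ell_{a,x}[\Lambda(a)+r(a,x)\{\Lambda(t)-\Lambda(a)\}],\qquad
g(t,x)=-\lambda_0(t)\int_t^{a_0}\ell'_{a,x}\{\Lambda(t)\}\,da.
\]
The corresponding observed densities are $S_Cq$ and $S_Cg$. Hence the observed law determines, and is determined by, $(q,g,S_C)$. Multiplying $\lambda_0$ by a constant and dividing $Z$ by it changes none of $q$, $g$, $r$ and $S$. We call this rescaling.

\subsection{An Example}

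Take $p=0$ and $\lambda_0=1$, and suppose that the assignment is fully determined by risk, so that $Z=z(A^*)$. Patients treated at $a$ then die at rate $z(a)r(a)$. An analysis of the treated patients recommends the minimizer of $zr$, which may be anywhere in the window whatever the minimizer of $r$.

Deaths among waiting patients separate the two factors. When the group assigned to $t$ leaves the waiting population, its untreated risk leaves with it:
\[
-g'(t)=q(t,t)z(t)+\int_t^{a_0}q(a,a)z(a)^2e^{z(a)(a-t)}\,da.
\]
This gives $z(t)$ in terms of observable functions and the values of $z$ at later times. It can be solved backward from $a_0$, and then $r$ is known. The price is one derivative of the density $g$.

\subsection{Estimation procedure}

In general, fix $t_1\in[a_0,\tau)$ and define
\[
\Gamma(t)=\Lambda(t)-\Lambda(t_1),\qquad
M_{a,x}(v)=\ell_{a,x}[\Lambda(a)+r(a,x)\{v-\Gamma(a)\}].
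\]
Up to normalization, $M_{a,x}$ is the Laplace transform of $Zr(a,x)$ among survivors to $t_1$. We have
\begin{equation}
q(a,t,x)=M_{a,x}\{\Gamma(t)\},\qquad
\ell_{a,x}(u)=M_{a,x}[\Gamma(a)+\rho(a,x)\{u-\Lambda(a)\}]. \label{M}
\end{equation}
Differentiating $g/\lambda_0$ and using (\ref{M}) gives, with $x$ suppressed,
\begin{equation}
\frac{\partial}{\partial t}\frac{g(t)}{\lambda_0(t)}
=\rho(t)M_t'\{\Gamma(t)\}-\lambda_0(t)\int_t^{a_0}\rho(a)^2M_a''[\Gamma(a)+\rho(a)\{\Gamma(t)-\Gamma(a)\}]\,da. \label{volterra}
\end{equation}
Given $M$ and $\Gamma$, this is a Volterra equation of the second kind for $\rho$. It evaluates $M_a$ before treatment begins, where $M_a$ has to be extrapolated.

We estimate $q$, $g$, $\partial_tg$ and $R(b,t)=\pr(A^*\le b,T\ge t)$, and fit $\theta$ to these estimates. For a smoothness index $s>1$, put
\[
\zeta_n=\Big(\frac{\log n}n\Big)^{1/2},\quad
\eta_n=\Big(\frac{\log n}n\Big)^{\frac s{2s+p+1}},\quad
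\epsilon_n=\Big(\frac{\log n}n\Big)^{\frac s{2s+p+3}},\quad
\delta_n=\frac{\log\log n}{\log n}.
\]
Let $K$ be a smooth kernel supported in $(0,1)$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. For $y\in[0,a_0]\times\mathcal X$, let $K_h(y';y)=\prod_jh^{-1}K\{\pm(y_j'-y_j)/h\}$, where each sign points from $y_j$ toward the farther endpoint. With $h_1=\eta_n^{1/s}$, $h_2=\epsilon_n^{1/s}$ and the Kaplan--Meier estimator $\hat S_C$, define
\begin{align*}
\hat q(a,t,x)&=n^{-1}\sum_iI(\tilde T_i\ge t)K_{h_1}(A_i,X_i;a,x)/\hat S_C(t),&&a_0\le t\le\tau,\\
\hat g(t,x)&=n^{-1}\sum_i\Delta_iI(A_i=\infty)K_{h_2}(\tilde T_i,X_i;t,x)/\hat S_C(\tilde T_i),&&0\le t\le a_0,\\
\hat R(b,t)&=n^{-1}\sum_iI(A_i\le b,\tilde T_i\ge t)/\hat S_C(t),&&0\le b\le t\le\tau.
\end{align*}
Let $\hat g_1=\partial_t\hat g$, with the signs held fixed. Writing $\|\cdot\|$ for the supremum norm, the fitting criterion is
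\[
\mathcal E_n(\theta)=\frac{\|\hat q-q\|}{\eta_n}+\frac{\|\hat g-g\|+\|\hat g_1-\partial_tg\|}{\epsilon_n}+\frac{\|\hat R-R\|}{\zeta_n}.
\]

\subsection{Optimal treatment initiation regime}

Let $\hat\theta$ minimize $\mathcal E_n$ to within $1$ over the parameter class. A measurable choice is the first such element of a countable subset that is dense for the supremum norms of $(q,g,\partial_tg,R)$. Let $\hat r$, $\hat S$ and $\hat m$ be the functions belonging to $\hat\theta$. The estimated regime $\hat d(x)$ is the smallest maximizer of $\hat m(\cdot,x)$.

\section{Asymptotic properties}

Let $H^s$ be the H\"older space of order $s$, and put $\sigma=\max\{s,6s/(p+3)\}$. For constants $B$ and $B_1$, consider the following conditions.
\begin{enumerate}
\item[C1] The functions $\lambda_0$ and $r$ are continuous, and $\Pi_{a,x}$ is weakly continuous in $(a,x)$. The values of $\lambda_0$, $r$, $f$ and $Z$ lie in $[1/B,B]$.
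\item[C2] The $H^{\sigma+1}$ norm of $\lambda_0$ and the $H^s$ norm of $r$ are at most $B_1$. So are the $H^s$ norms of $(a,x,u)\mapsto\ell^{(j)}_{a,x}(u)$ on $0\le u\le B^2\tau$, for $j=0,1,2$.
\item[C3] On a known interval $[t_1,t_2]\subset[a_0,\tau]$ of positive length, $\lambda_0=1$.
\end{enumerate}
Let $\Theta$ be the class defined by C1--C2 and $\Theta_1$ the class defined by C1--C3. Call $\theta$ interior if the bounds in C1--C2 hold with a positive margin. We take $B$ and $B_1$ large enough that the model $\lambda_0=r=Z=1$, $f=1/a_0$ is interior. We assume $S_C(\tau)\ge1/B$ throughout. Upper bounds are uniform over such censoring laws, and lower bounds hold for each of them.

Conditions C1 and C2 allow the deterministic selection of Section 2.2. They require more smoothness of $\lambda_0$ than of $r$, partly because few patients have been treated near time zero. By rescaling, the level in C3 is a normalization. The interval may be arbitrarily short, and $\lambda_0$ remains unknown throughout the treatment window. The upper bounds hold, with the same proof, for any known shape of $\lambda_0$ on that interval.

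We say that overlap holds at $x$ if $\Pi_{a,x}\le B\,\Pi_{a',x}$ for all $a$ and $a'$. This is the usual positivity condition, imposed given $Z$. It is assumed only where stated.

\begin{theorem}
Let $\theta$ satisfy C1. Suppose that, for some $x$, overlap holds at $x$ and $r(\cdot,x)$ is not constant. Then every parameter that satisfies C1, with any $B$, and has the same observed law has the same $r$, the same $S$ and the same optimal regimes.
\end{theorem}

In model (\ref{source}), $Q$ has a unique minimum, so $r(\cdot,x)$ is not constant wherever $H_0(x)>0$. The next theorem is the main result. It needs neither overlap nor a nonconstant effect.

\begin{theorem}
Let $s>1$, $p\ge0$ and $t_0\in[0,a_0]$.

(a) With infima taken over all estimators,
\[
\inf_{\hat d}\sup_{\Theta_1}E_\theta\Reg_\theta(\hat d)\asymp
\inf_{\hat r}\sup_{\Theta_1}E_\theta\|\hat r-r\|\asymp
\inf_{\hat S}\sup_{\Theta_1}E_\theta\|\hat S-S\|\asymp
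\Big(\frac{\log n}n\Big)^{\frac s{2s+p+3}}.
\]
The estimators of Section 2.4, fitted over $\Theta_1$, attain these rates.

(b) The lower bounds remain true if overlap is imposed at every $x$. The one for $r$ also holds for the supremum over $a\ge a_0/4$.

(c) If $A^*$ is recorded for every patient, then for each $\omega<1$ there is an estimator with $\sup_{\Theta_1}E_\theta\sup_{a\ge a_0/4,\,x}|\hat r-r|=O(\eta_n^\omega)$.
\end{theorem}

The rate $\eta_n$ is that of an ordinary regression on $(a,x)$ (Stone, 1982), and $\epsilon_n$ is the same rate with $p+2$ covariates. Parts (b) and (c) show that this loss in the exponent is caused by the missing assignments.

We now drop C3. Suppose that model (\ref{source}) is true, but that inference must remain valid under confounding.

\begin{theorem}
Let $\theta\in\Theta$ be interior, with $Z=z(X)$ and with $r(\cdot,x)$ not constant for some $x$. The following hold for large $n$.

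(a) For a constant $\kappa_0$ not depending on $\theta$, the set $\{\tilde r:\tilde\theta\in\Theta,\ \mathcal E_n(\tilde\theta)\le\kappa_0\}$ has coverage at least $1-1/n$ throughout $\Theta$. Under $\theta$, with probability at least $1-1/n$, its diameter is at most $C_\theta\delta_n$.

(b) There is $c_\theta>0$ such that any confidence set for $r$ with coverage at least $1-\alpha$ throughout $\Theta$ has diameter at least $c_\theta\delta_n$, with probability at least $1-2\alpha-o(1)$ under $\theta$.

(c) For $t_0=a_0$, we have $\inf_{\hat d}\sup_{\tilde\theta\in\Theta}E_{\tilde\theta}\Reg_{\tilde\theta}(\hat d)\gtrsim\delta_n$.
\end{theorem}

The lower bounds come from a model with gamma frailty that has exactly the same observed law as $\theta$ but a different $r$. A gamma law with variance of order $1/k$ shares its first $2k-1$ moments with a law on a fixed bounded interval. A sample of size $n$ cannot distinguish the two when $k\ge1/\delta_n$. The gamma model also shows that boundedness in Theorem 1 cannot be weakened to exponential tails.

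\section{Discussion}

Within model (\ref{model}), the patients who die before treatment carry enough information to remove unmeasured confounding at a polynomial rate, provided the baseline hazard is known on one interval. Theorem 2(c) suggests a simple improvement to registries, which is to record the planned date of treatment when it is set.

Chen et al.\ (2021) left open the case in which censoring depends on the assigned time. For identification of the hazard-minimizing time $d_0$, the proof of Theorem 1 settles it. Assume C1, overlap at every $x$, and that $r(\cdot,x)$ is not constant for some $x$. The first step of that proof uses only the residual survival curves after $a_0$, and it identifies the law of $Zr(a,x)$ among survivors up to one common scale. The upper endpoint of this law is $r(a,x)$ times a factor free of $a$, so the minimizers of $r(\cdot,x)$ are identified. The residual curves are identified whenever $C\perp T\mid(A^*,X)$ and $\pr(C\ge\tau\mid A^*,X)>0$, however $C$ depends on $A^*$.

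The results rely on the structure of (\ref{model}). The risk factor is fixed over time and does not modify the hazard ratio, and the ratio is constant after initiation. The constants produced by extrapolation can be large, and we have not studied computation or finite-sample behavior. Theorem 3 gives the exact rate without C3 only at model (\ref{source}). The rate at a general confounded parameter without C3 remains open.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aalen, O. O. and Hjort, N. L. (2002). Frailty models that yield proportional hazards. {\it Statistics and Probability Letters} 58, 335--342.

Abbring, J. H. and van den Berg, G. J. (2003). The nonparametric identification of treatment effects in duration models. {\it Econometrica} 71, 1491--1517.

Beyhum, J., Centorrino, S., Florens, J.-P. and Van Keilegom, I. (2022). Instrumental variable estimation of dynamic treatment effects on a duration outcome. arXiv:2201.10826.

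Bitouz\'e, D., Laurent, B. and Massart, P. (1999). A Dvoretzky--Kiefer--Wolfowitz type inequality for the Kaplan--Meier estimator. {\it Annales de l'Institut Henri Poincar\'e B} 35, 735--763.

Boas, R. P. (1954). {\it Entire Functions}. Academic Press.

Chen, X., Song, R., Zhang, J., Adams, S. A., Sun, L. and Lu, W. (2021). On estimating optimal regime for treatment initiation time based on restricted mean residual lifetime. arXiv:2107.04839.

Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. {\it Foundations of Computational Mathematics} 19, 297--331.

Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. {\it Review of Economic Studies} 49, 403--409.

Eremenko, A. and Rubel, L. A. (1996). The arithmetic of entire functions under composition. {\it Advances in Mathematics} 124, 334--354.

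Golub, G. H. and Welsch, J. H. (1969). Calculation of Gauss quadrature rules. {\it Mathematics of Computation} 23, 221--230.

Hu, L., Hogan, J. W., Mwangi, A. W. and Siika, A. (2018). Modeling the causal effect of treatment initiation time on survival: application to HIV/TB co-infection. {\it Biometrics} 74, 703--713.

Nie, X., Brunskill, E. and Wager, S. (2021). Learning when-to-treat policies. {\it Journal of the American Statistical Association} 116, 392--409.

P\'olya, G. (1926). On an integral function of an integral function. {\it Journal of the London Mathematical Society} 1, 12--15.

Ridder, G. and Woutersen, T. M. (2003). The singularity of the information matrix of the mixed proportional hazard model. {\it Econometrica} 71, 1579--1589.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. {\it Annals of Statistics} 10, 1040--1053.

Weyl, H. (1964). {\it The Concept of a Riemann Surface}, 3rd edition. Addison-Wesley.

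Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. {\it Annals of Statistics} 48, 1981--2007.

}

\appendix
\section*{Appendix: Proofs for the Asymptotic Properties}
\section*{A1. Proofs of Theorems 1--3}

\subsection*{Notation and Lemmas}

Throughout, $n$ is large, and a tilde marks the functions belonging to a second parameter $\tilde\theta$. Implied constants depend only on the class and the kernel, except that they may depend on $\theta$ in Theorem 3 and Lemma 5. Under C1, the functions $M_{a,x}$ are entire and uniformly bounded on each disc. Both $M_{a,x}$ and $-M'_{a,x}$ are uniformly bounded away from zero on each bounded real interval. The lemmas are proved in Section A2.

\begin{lemma}
There is $\kappa_0$ such that $\pr_\theta\{\mathcal E_n(\theta)\le\kappa_0\}\ge1-1/n$ for all $\theta\in\Theta$.
\end{lemma}

\begin{lemma}
Let $I$ be a compact real interval. Let $E_e$ be the filled ellipse with foci at the ends of $I$ and semiaxes summing to $e|I|/2$. If $1<e_1<e_2$ and $F$ is holomorphic near $E_{e_2}$, then
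\[
\max_{E_{e_1}}|F|\le\big(\max_I|F|\big)^\omega\big(\max_{E_{e_2}}|F|\big)^{1-\omega},\qquad\omega=1-\log e_1/\log e_2.
\]
\end{lemma}

\begin{lemma}
Let $\theta$ and $\tilde\theta$ satisfy C1 and the bound on $\lambda_0$ in C2. Suppose that
\begin{equation}
\|q-\tilde q\|\lesssim\eta_n,\qquad\|g-\tilde g\|+\|\partial_tg-\partial_t\tilde g\|\lesssim\epsilon_n,\qquad\|R-\tilde R\|\lesssim\zeta_n, \label{close}
\end{equation}
where the norms are those in $\mathcal E_n$. For a large enough constant $v_*$, let $D$ be the supremum of $|M_{a,x}(v)-\tilde M_{a,x}(v)|$ over $a$, $x$ and complex $|v|\le v_*$. Then
\[
\|\Gamma-\tilde\Gamma\|\lesssim\eta_n+D,\qquad\|r-\tilde r\|+\|S-\tilde S\|\lesssim\epsilon_n+D.
\]
\end{lemma}

\begin{lemma}
Let $M_1,M_2,\tilde M_1,\tilde M_2$ be Laplace transforms of nonzero finite positive measures with compact support in $(0,\infty)$. Suppose that $M_i=\tilde M_i\circ\psi$ on a real interval for $i=1,2$, with $\psi$ real. If $M_1$ and $M_2$ satisfy no nontrivial polynomial relation, then $\psi$ is affine.
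\end{lemma}

\begin{lemma}
Let $\theta\in\Theta$ be interior with $Z=z(X)$, and put $c(a,x)=z(x)r(a,x)$.

(a) For small $w>0$, there is a parameter $\theta_w$ with the same $(q,g)$ as $\theta$ such that
\[
\Lambda_w=(e^{w\Lambda}-1)/w,\qquad\ell^w_{a,x}(u)=f_w(a,x)\{1+w\beta(a,x)u\}^{-c(a,x)/w}.
\]
In $H^s$ we have $f_w=f+O(w)$, $\beta=\rho+O(w)$ and
\begin{equation}
r_w(a,x)=r(a,x)+w\,\frac{r(a,x)\lambda_0(a)}{f(a,x)}\int_a^{a_0}f(a',x)\{\rho(a',x)-1\}\,da'+O(w^2). \label{rw}
\end{equation}

(b) Let $k=\lceil1/\delta_n\rceil$ and $w=\kappa/k$, with $\kappa>0$ a small constant. Some $\theta_n\in\Theta$ has effect $r_w$ and is within $n^{-2+o(1)}$ of $\theta_w$, both in the supremum norm of $S$ and in total variation for one observation.

These statements hold uniformly when $r$ varies in a small $H^s$ neighborhood.
\end{lemma}

\subsection*{Proof of Theorem 1}

Take $t_1=a_0$ and let $\tilde\theta$ have the same observed law. By continuity, $q=\tilde q$ and $g=\tilde g$ everywhere. At the given $x$, choose $a_1$ and $a_2$ with $r(a_1,x)/r(a_2,x)$ irrational, and put $M_i=M_{a_i,x}$. By overlap, the measures $\Pi_{a,x}$ have a common upper endpoint $\bar z$. Hence $\log M_i(v)\sim\bar z\,r(a_i,x)|v|$ as $v\to-\infty$. Distinct monomials in $M_1$ and $M_2$ therefore have distinct exponential growth rates, which excludes a polynomial relation.

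By (\ref{M}) and Lemma 4, $\psi=\tilde\Gamma\circ\Gamma^{-1}$ is affine on $[0,\Gamma(\tau)]$, and $\psi(0)=0$. After rescaling $\tilde\theta$, it is the identity. The identity theorem then gives $M_{a,x}=\tilde M_{a,x}$ for all $(a,x)$.

For every $t\in[0,\tau]$, we now have $M_{0,x}\{\Gamma(t)\}=q(0,t,x)=M_{0,x}\{\tilde\Gamma(t)\}$. Strict monotonicity gives $\Gamma=\tilde\Gamma$. Subtracting the two versions of (\ref{volterra}), which holds under C1 alone, yields
\[
|\rho-\tilde\rho|(t,x)\lesssim\int_t^{a_0}|\rho-\tilde\rho|(a,x)\,da.
\]
Gronwall's inequality gives $\rho=\tilde\rho$. Then (\ref{M}) gives $\ell=\tilde\ell$, and (\ref{S}) gives $S=\tilde S$. \qed

\subsection*{Proof of Theorem 2}

{\bf Upper bounds.} On the event of Lemma 1, $\mathcal E_n(\hat\theta)\le\kappa_0+1$, so (\ref{close}) holds with $\tilde\theta=\hat\theta$. By C3, $\Gamma(t)=\tilde\Gamma(t)=t-t_1$ on $[t_1,t_2]$. Thus $|M_{a,x}-\tilde M_{a,x}|\lesssim\eta_n$ on $I=[0,t_2-t_1]$. In Lemma 2, choose $e_1$ so that $E_{e_1}$ contains the disc $|v|\le v_*$, and then take $e_2$ large. This gives
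\begin{equation}
D\lesssim\eta_n^\omega\quad\text{for each fixed }\omega<1. \label{D}
\end{equation}
For $\omega=(2s+p+1)/(2s+p+3)$, the right side is $\epsilon_n$. Lemma 3 now bounds the errors of $\hat r$ and $\hat S$. Since $S$ is bounded away from zero, $\Reg_\theta(\hat d)\le2\|\hat m-m\|\lesssim\|\hat S-S\|$. All losses are bounded, so the complementary event contributes $O(1/n)$.

For (c), let $\hat f=n^{-1}\sum_iK_{h_1}(A_i^*,X_i;\cdot)$ and add $\|\hat f-f\|/\eta_n$ to $\mathcal E_n$. Lemma 1 still holds, by the argument used for $\hat q$. By (\ref{M}),
\[
f(a,x)=M_{a,x}\{\Gamma(a)-\rho(a,x)\Lambda(a)\},\qquad\Lambda(a)=\Gamma(a)-\Gamma(0).
\]
For $a\ge a_0/4$, $\Lambda(a)$ is bounded away from zero. Hence $|\rho-\tilde\rho|\lesssim\eta_n+D+\|\Gamma-\tilde\Gamma\|\lesssim\eta_n^\omega$ there, by Lemma 3 and (\ref{D}).

{\bf Construction for the lower bounds.} We perturb $r$ and offset the change by confounding, so that the survival curves of treated patients do not move. Let $\gamma$ be a tent function supported on $[1-\varsigma,1+\varsigma]$, with $\varsigma$ small. Fix $\nu>2(2s+p+3)/s$, normalize $\gamma$ so that $\gamma^\nu$ is a density, and let $L$ be the Laplace transform of $\gamma^\nu$.

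Take $h\asymp\epsilon_n^{1/s}$ with $1/h$ an integer. Partition $\mathcal X$ into $h^{-p}$ equal cubes and $[a_0/4,a_0/2]$ into $1/h$ equal intervals $I_j$. Fix smooth functions $\varphi$ and $\chi$ with compact support in $(0,1)$ and $(0,1)^p$. Choose them so that $\int\varphi=0$, $\max\varphi=1$, $0\le\chi\le1$, and $\chi=1$ on a central subcube. Let $\varphi_j$ and $\chi_i$ be their affine copies on $I_j$ and on cube $i$, and put $\varphi_0=0$. Given an index $j_i$ for each cube, define
\begin{gather*}
b(a,x)=\kappa h^s\sum_i\varphi_{j_i}(a)\chi_i(x),\qquad\lambda_0=1,\qquad\rho=1+b,\\
\ell_{a,x}(u)=\frac{L\{u+b(a,x)(u-a)\}}{N(x)},\qquad N(x)=\int_0^{a_0}L\{-a\,b(a,x)\}\,da.
\end{gather*}
Each $\ell_{a,x}$ is the transform of a dilated and tilted copy of $\gamma^\nu$, and $X$ is uniform. The $H^s$ norm of $b$ is $O(\kappa)$, so these parameters lie in $\Theta_1$ for small $\kappa$ and $\varsigma$. Their observable densities are
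\[
q(a,t,x)=\frac{L(t)}{N(x)},\qquad
g(t,x)=-\frac1{N(x)}\int_t^{a_0}\{1+b(a,x)\}L'\{t+b(a,x)(t-a)\}\,da.
\]

{\bf Information.} Compare $j_i=j$ with $j_i=0$, the other indices being fixed. For any smooth $F$ and $x$ in cube $i$, Taylor expansion and $\int\varphi=0$ give
\[
\int_t^{a_0}[F\{a,b(a,x)\}-F(a,0)]\,da=
\begin{cases}O(\kappa h^{s+1}),&t\in I_j,\\O(\kappa h^{s+2}),&t\notin I_j,\end{cases}
\]
where we used $h^{2s+1}\le h^{s+2}$. The integral vanishes for $t>a_0/2$, and $g$ is bounded away from zero for $t\le a_0/2$. Apply this to $N$ and to $Ng$. For an observation censored only at $\tau$, with $X$ in cube $i$, the likelihood ratio is $1+O(\kappa h^{s+1})$ if the patient dies untreated during $I_j$. It is $1+O(\kappa h^{s+2})$ otherwise. Outside the cube it is $1$.

The Kullback--Leibler divergence is at most the chi-squared divergence, and further censoring cannot increase it. For the whole sample it is therefore $O(\kappa^2nh^{2s+p+3})=O(\kappa^2\log n)$. Draw the $j_i$ independently and uniformly from $\{1,\dots,1/h\}$. Since $\log(1/h)\asymp\log n$, Fano's inequality shows that, for small $\kappa$, any guess of $j_i$ is wrong with probability at least $1/2$.

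{\bf Separation.} We have $\int_0^{a_0}\ell_{a,x}(u)\,da=L(u)+O(h^{s+1})$. By (\ref{S}),
\begin{align*}
S(t;a,x)&=L(t)-b(a,x)(t-a)_+L'(t)+O(h^{s+1}),\\
m(a,x)&=m_0+W(a)b(a,x)+O(h^{s+1}),
\end{align*}
where $m_0$ is a constant. As $\varsigma\to0$, $W(a)$ converges uniformly to
\[
\int_{t_0}^\tau e^{t_0-t}\{t-\max(a,t_0)\}_+\,dt\ge\int_{a_0}^\tau e^{-t}(t-a_0)\,dt>0.
\]
Fix $\varsigma$ so small that $W$ is bounded away from zero. For $x$ in the central part of cube $i$, any $\hat d(x)\notin I_{j_i}$ loses at least a constant times $h^s$. The interval containing $\hat d(x)$ is a guess of $j_i$, so this loss occurs with probability at least $1/2$. Integration over $x$ gives Bayes regret $\gtrsim h^s\asymp\epsilon_n$. Different values of $j_1$ separate $r$ and $S$ by a constant times $h^s$ on $a\in[a_0/4,a_0/2]$. This gives the other two lower bounds.

{\bf Overlap.} Replace $\Pi_{a,x}$ by $(1-n^{-2})\Pi_{a,x}+n^{-2}U/a_0$, with $U$ uniform on $[1-2\varsigma,1+2\varsigma]$. This changes $S$ by $O(n^{-2})$ and the law of the sample by at most $1/n$ in total variation, so the lower bounds persist. On the support of $U$, the new measure has density
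\[
\{1+o(1)\}\{\gamma(z/\rho)^\nu+n^{-2}/(4\varsigma)\}/a_0.
\]
Since $|\gamma(z/\rho)-\gamma(z)|\lesssim h^s=o(n^{-2/\nu})$, the ratio of any two such densities tends to one uniformly. Hence overlap holds. \qed

\subsection*{Proof of Theorem 3}

{\bf Part (a).} Coverage follows from Lemma 1. On the event of that lemma, every $\tilde\theta$ with $\mathcal E_n(\tilde\theta)\le\kappa_0$ satisfies (\ref{close}). Take $t_1=a_0$. With $c(a,x)=z(x)r(a,x)$, we have $M_{a,x}(v)=M_{a,x}(0)e^{-c(a,x)v}$. The range of $c$ is an interval of length $c_*>0$.

Put $\Psi_{a,x}=\log\{\tilde M_{a,x}/\tilde M_{a,x}(0)\}$. This is the logarithm of the Laplace transform of a probability law $P_{a,x}$ on $[B^{-2},B^2]$. It is holomorphic and uniformly bounded for $|v|\le1/(2B^2)$. By (\ref{close}),
\[
\Psi_{a,x}\{\tilde\Gamma(t)\}=-c(a,x)\Gamma(t)+O(\eta_n),\qquad a_0\le t\le\tau.
\]
Let $\Psi=\Psi_{0,0}/c(0,0)$. Then $\Psi_{a,x}-c(a,x)\Psi=O(\eta_n)$ on $[0,(\tau-a_0)/B]$. Apply Lemma 2 with $\omega=1/2$ to a short interval starting at zero. For a fixed $v_0>0$, it gives
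\begin{equation}
\sup_{|v|\le v_0}|\Psi_{a,x}(v)-c(a,x)\Psi(v)|\lesssim\eta_n^{1/2}. \label{cumulant}
\end{equation}

Compare the coefficients of $v^{2j}$ in
\[
\exp\{\Psi_{a,x}(v)-v\Psi'_{a,x}(0)\}\quad\text{and}\quad\exp[c\{\Psi(v)-v\Psi'(0)\}].
\]
The first is a central moment of $P_{a,x}$ divided by $(2j)!$, so it is at most $B^{4j}/(2j)!$. The second is a polynomial $\pi_j(c)$ of degree at most $j$, whose coefficient of $c^j$ is $\{\Psi''(0)/2\}^j/j!$. By (\ref{cumulant}) and Cauchy's estimate,
\[
|\pi_j\{c(a,x)\}|\le B^{4j}/(2j)!+O(\eta_n^{1/2}v_0^{-2j}).
\]
Take $j=\lfloor\kappa/\delta_n\rfloor$. Then $(2j)!\,v_0^{-2j}=n^{2\kappa+o(1)}$, so for small $\kappa$ the second term is at most the first. By Chebyshev's theorem, a monic polynomial of degree $j$ has supremum at least $2(c_*/4)^j$ on an interval of length $c_*$. Therefore
\[
\{c_*\Psi''(0)/8\}^j\le B^{4j}j!/(2j)!\le(B^4/j)^j,
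\]
and so $\Psi''(0)\lesssim\delta_n$.

By (\ref{cumulant}), each $P_{a,x}$ has variance $O(\delta_n)$ and mean $-\Psi'(0)c(a,x)+O(\eta_n^{1/2})$. Rescale $\tilde\theta$ by the factor $-\Psi'(0)\in[B^{-4},B^4]$, so that the mean becomes $c(a,x)+O(\eta_n^{1/2})$. We also have $\tilde M_{a,x}(0)=M_{a,x}(0)+O(\eta_n)$. A second-order expansion of the exponential about the mean now gives $D\lesssim\delta_n$. Lemma 3, applied with enlarged constants, gives $\|r-\tilde r\|\lesssim\delta_n$.

{\bf Part (b).} The coefficient of $w$ in (\ref{rw}) vanishes identically only if $\rho\equiv1$, which is excluded. Thus the parameter $\theta_n$ of Lemma 5 has $\|r_w-r\|\gtrsim\delta_n$. The sample laws under $\theta$ and $\theta_n$ are within $n^{-1+o(1)}$ in total variation. Under $\theta$, the confidence set therefore contains both $r$ and $r_w$ with probability at least $1-2\alpha-o(1)$.

{\bf Part (c).} Fix $r_0<1$ close to one, and take $w$ as in Lemma 5(b). Apply that lemma to the parameter
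\[
\lambda_0=z=1,\qquad f=1/a_0,\qquad r(a,x)=r_0+w(1-r_0)a.
\]
Under this parameter, the counterfactual cumulative hazard over $[a_0,t]$ is $r_0(t-a_0)+w(1-r_0)a(t-a_0)$.

Under $\theta_w$, (\ref{rw}) gives $r_w=r_0+w(1-r_0)a_0+O(w^2)$. Since $c\beta=1+O(w)$ and $c\beta^2=1/r_0+O(w)$,
\[
\log\int_0^{a_0}\ell^w_{a,x}(u)\,da=-\bar\mu u+wu^2/(2r_0)+O(w^2),\qquad\bar\mu=1+O(w).
\]
In (\ref{S}), the argument at time $t\ge a_0$ is $u_t=(1-r_0)a+r_0t+O(w)$, and $u_t-u_{a_0}$ is free of $a$ up to $O(w^2)$. Hence the counterfactual cumulative hazard over $[a_0,t]$ is
\[
H(t)-w(1-r_0)a(t-a_0)+O(w^2),
\]
where $H(t)=r_0(t-a_0)+O(w)$ is free of $a$.

Up to additive constants and $O(w^2)$, it follows that $m(a,x)$ equals $-c_1wa$ under the first parameter and $c_1wa$ under $\theta_n$, for a constant $c_1>0$. The two regrets of any regime thus add up to $c_1a_0w+O(w^2)$. The sample laws are within $o(1)$ in total variation, so one of the two expected regrets is $\gtrsim w\asymp\delta_n$. \qed

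\section*{A2. Proofs of Lemmas}

\subsection*{Proof of Lemma 1}

For $s>1$, products, compositions and integration from $t$ to $a_0$ preserve boundedness in $H^s$. Hence C2 bounds $q(\cdot,t,\cdot)$, $g$ and $\partial_tg$ in $H^s$.

First use $S_C$ in place of $\hat S_C$. Then $\hat R$ is unbiased. The means of $\hat q$, $\hat g$ and $\hat g_1$ are kernel averages of $q$, $g$ and $\partial_tg$, with biases $O(h_1^s)$, $O(h_2^s)$ and $O(h_2^s)$. The summands of $\hat q$ have envelope and variance $O(h_1^{-p-1})$. Those of $\hat g$ and $\hat g_1$ have envelope $O(h_2^{-p-2})$ and variance $O(h_2^{-p-3})$, and those of $\hat R$ are bounded. Fine grids for the kernel arguments and quantile grids for the indicators cover each class by $n^{O(1)}$ brackets of $L_1$ size $1/n$. Bernstein's inequality and a union bound give uniform deviations $O(\eta_n)$, $O(\epsilon_n)$ and $O(\zeta_n)$, respectively, outside an event of probability $O(n^{-2})$. The same argument bounds the averages of the absolute summands by $O(1)$, or by $O(1/h_2)$ for $\hat g_1$.

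Bitouz\'e et al.\ (1999) prove that, for an absolute constant $c_0$ and all $y>0$,
\[
\pr\big[n^{1/2}\sup_t\pr(T\ge t)\,|\hat S_C(t)-S_C(t)|>y\big]\le2.5\,e^{-2y^2+c_0y}.
\]
Since $\pr(T\ge\tau)\ge e^{-B^3\tau}$, we get $\|\hat S_C-S_C\|\lesssim\zeta_n$ outside an event of probability $O(n^{-2})$. Using $\hat S_C$ thus changes $\hat g_1$ by $O(\zeta_n/h_2)=O(\epsilon_n)$ and the other estimators by $O(\zeta_n)$. \qed

\subsection*{Proof of Lemma 2}

Reduce to $I=[-1,1]$, and apply Hadamard's three-circles theorem to $F\{(y+1/y)/2\}$ on $1\le|y|\le e_2$. This inequality is classical; see Demanet and Townsend (2019) for the related theory of stable extrapolation. \qed

\subsection*{Proof of Lemma 3}

Choose $v_*$ so that all real arguments of $M$ and $\tilde M$ used below lie in $[-v_*+1,v_*-1]$. By Cauchy's estimate, their first two derivatives differ by $O(D)$ there.

Let $b=\zeta_n^{1/(\sigma+3)}$ and $\bar M=b^{-1}\int_0^b\int_{\mathcal X}M_{a,x}\,dx\,da$. The function $y=\bar M\circ\Gamma$ is bounded in $H^{\sigma+2}[0,\tau]$, uniformly in $b$. On $[b,\tau]$ it equals $R(b,\cdot)/b$, so $|y-\tilde y|\lesssim\zeta_n/b=b^{\sigma+2}$ there. Every $t\in[0,\tau]$ is within $b$ of a subinterval of $[b,\tau]$ of length $b$. On that subinterval, the Taylor polynomial of $y-\tilde y$ at $t$ is $O(b^{\sigma+2})$. Equivalence of norms on polynomials of fixed degree gives
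\[
\|y^{(j)}-\tilde y^{(j)}\|\lesssim b^{\sigma+2-j},\qquad j=0,1,2.
\]
We have $b^\sigma\le\epsilon_n$ because $\sigma(p+3)\ge6s$. We have $b^{\sigma+2}\le\eta_n$ because $(\sigma+2)(p+1)\ge2s$. Since $-\bar M'$ is bounded away from zero, the relations
\[
y=\bar M(\Gamma),\qquad y'=\bar M'(\Gamma)\lambda_0,\qquad y''=\bar M''(\Gamma)\lambda_0^2+\bar M'(\Gamma)\lambda_0'
\]
show in turn that $\|\Gamma-\tilde\Gamma\|\lesssim\eta_n+D$ and that $\|\lambda_0-\tilde\lambda_0\|+\|\lambda_0'-\tilde\lambda_0'\|\lesssim\epsilon_n+D$.

The left sides of (\ref{volterra}) for $\theta$ and $\tilde\theta$ therefore differ by $O(\epsilon_n+D)$. On the right side, the coefficient of $\rho(t)$ is bounded away from zero, and the integrand is Lipschitz in $\rho$ and $\Gamma$. Hence
\[
|\rho-\tilde\rho|(t,x)\lesssim\epsilon_n+D+\int_t^{a_0}|\rho-\tilde\rho|(a,x)\,da.
\]
Gronwall's inequality gives the bound for $r$. By (\ref{M}), the same bound holds for $\ell-\tilde\ell$ on $[0,B^2\tau]$, and by (\ref{S}) it holds for $S-\tilde S$. \qed

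\subsection*{Proof of Lemma 4}

The function $\psi=\tilde M_1^{-1}\circ M_1$ is real analytic with nonzero derivative. So $(M_1,M_2)$ and $(\tilde M_1,\tilde M_2)$ parametrize the same germ of a curve in $\mathbb C^2$. We first factor both through that curve, as is done for common right factors by Eremenko and Rubel (1996).

Consider the germs of injective holomorphic maps $(\mathbb C,0)\to\mathbb C^2$, up to reparametrization. They form a Hausdorff one-dimensional complex manifold, whose components are Weierstrass's analytic configurations (Weyl, 1964, Chapter I). Every nonconstant holomorphic map $\mathbb C\to\mathbb C^2$ lifts holomorphically to this manifold, by sending each point to the branch traced there. Our two maps share a germ, so they lift to the same component, and then to its universal cover. The cover is not the sphere, because it carries a nonconstant holomorphic function. It is not the disc, by Liouville's theorem. By uniformization it is $\mathbb C$. Choosing lifts that agree at the shared germ, we obtain nonconstant entire functions $F_1,F_2,N,\tilde N$ with
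\[
M_i=F_i\circ N,\qquad\tilde M_i=F_i\circ\tilde N,\qquad N=\tilde N\circ\psi\ \text{locally}.
\]
Two polynomials in one variable satisfy a polynomial relation, so some $F=F_i$ is transcendental. It suffices to show that $N$ is affine, since the same argument applies to $\tilde N$. We use only that $F\circ N$ has exponential type and is bounded on every right half-plane.

Suppose that $N$ is a polynomial of degree at least two. The roots of $N(v)=y$ have a sum that does not depend on $y$. One of them therefore lies in a fixed right half-plane. This makes $F$ bounded, a contradiction.

Suppose that $N$ is transcendental, and translate so that $N(0)=0$. Write $\mathcal M(t,\cdot)$ for the maximum modulus on $|v|=t$. P\'olya's (1926) inequality states that, for an absolute $c_0>0$,
\[
\mathcal M\{c_0\mathcal M(t/2,N),F\}\le\mathcal M(t,F\circ N),
\]
and the right side is $e^{O(t)}$. Both $\mathcal M(t,N)$ and $\mathcal M(t,F)$ grow faster than every power of $t$. It follows that $F$ has order zero and that $\log\mathcal M(t,N)=o(t)$. By Wiman's theorem, a nonconstant entire function of order less than $1/2$ has unbounded minimum modulus (Boas, 1954, Chapter 3). So on some circle about zero, $|F|$ exceeds the supremum of $|F\circ N|$ over $\mathrm{Re}\,v\ge0$. The image of this half-plane under $N$ is connected, contains zero and avoids the circle. It is therefore bounded. An entire function of exponential type zero that is bounded on a line is constant (Boas, 1954, Chapter 6), again a contradiction. \qed

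\subsection*{Proof of Lemma 5}

{\bf Part (a).} Gamma frailties with a common scale and different shapes produce proportional hazards; see Aalen and Hjort (2002) for constructions of this kind. We must also match the deaths among waiting patients. Suppress $x$. For a function $\varrho$ near $\rho$, take baseline $\Lambda_w$, effect $r_w=1/\varrho$, and
\[
\ell_a^w(u)=f(a)e^{-z\Lambda(a)}\big[1+w\varrho(a)e^{-w\Lambda(a)}\{u-\Lambda_w(a)\}\big]^{-c(a)/w}.
\]
This has the stated gamma form, with $\beta=\varrho e^{-w\Lambda}/\{1-\varrho(1-e^{-w\Lambda})\}$ and $f_w=\ell^w_a(0)$. Substitution gives $q_w(a,t)=f(a)e^{-z\Lambda(a)-c(a)\{\Lambda(t)-\Lambda(a)\}}=q(a,t)$ for every $\varrho$.

Write $y=\Lambda(a)-\Lambda(t)$. The mass of patients alive and waiting at time $t$ is
\[
G_w(t)=\int_t^{a_0}\ell_a^w\{\Lambda_w(t)\}\,da=\int_t^{a_0}f(a)e^{-z\Lambda(a)}\Phi\,da,\qquad
\Phi=\{1-\varrho(a)(1-e^{-wy})\}^{-c(a)/w}.
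\]
The function $\Phi$ is analytic in $(w,\varrho,c,y)$ across $w=0$, with
\begin{equation}
\log\Phi=c\varrho y+wc\varrho(\varrho-1)y^2/2+O(w^2). \label{Phi}
\end{equation}
At $(w,\varrho)=(0,\rho)$ we recover the waiting mass $G$ of $\theta$. It suffices to solve $G_w=G$. Indeed, equality at $t=0$ makes $\theta_w$ a probability model, and $g=-G'-q(t,t)$ then agrees as well.

At $y=0$ we have $\Phi=1$ and $\Phi_y=c\varrho$. Differentiating in $t$, dividing by $\lambda_0$ and differentiating again shows that $G_w=G$ is equivalent to $\mathcal F(w,\varrho)=\mathcal F(0,\rho)$, where
\[
\mathcal F(w,\varrho)(t)=f(t)e^{-z\Lambda(t)}c(t)\varrho(t)+\lambda_0(t)\int_t^{a_0}f(a)e^{-z\Lambda(a)}\Phi_{yy}\,da.
\]
By C2, $f$, $z$ and $c$ lie in $H^s$. Since $\Phi$ is analytic and $H^s$ is a Banach algebra, $\mathcal F$ is a smooth map from a neighborhood of $(0,\rho)$ in $\mathbb R\times H^s$ into $H^s$. Its derivative in $\varrho$ at $(0,\rho)$ sends $\xi$ to $e^{-z\Lambda}\chi$, where $\bar\xi=fc\xi$ and
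\[
\chi(t)=\bar\xi(t)+\lambda_0(t)\int_t^{a_0}(2z+z^2y)\bar\xi(a)\,da.
\]
In the time scale $\Lambda$, this is a convolution equation with Laplace symbol $(1+z/v)^2$. Its inverse is
\[
\bar\xi(t)=\chi(t)+\lambda_0(t)\int_t^{a_0}(z^2y-2z)e^{-zy}\chi(a)\,da,
\]
which is bounded on $H^s$. The implicit function theorem gives a solution $\varrho=\rho+w\xi+O(w^2)$ in $H^s$. Treating $r$ as a further argument gives the stated uniformity.

Differentiating $G_w=G$ at $w=0$ and using (\ref{Phi}) gives
\[
\int_t^{a_0}f(a)\big[c(a)\xi(a)y+z\{\rho(a)-1\}y^2/2\big]\,da=0.
\]
Two differentiations in $t$ yield $f(t)c(t)\xi(t)=-z\lambda_0(t)\int_t^{a_0}f(\rho-1)\,da$. Since $r_w=r-wr^2\xi+O(w^2)$, this proves (\ref{rw}).

{\bf Part (b).} We match moments by Gauss quadrature, a standard device for mixtures (Wu and Yang, 2020). Keep $\Lambda_w$, $r_w$ and $f_w$, and replace each gamma law by its $k$-point Gauss rule. This is a probability law with the same first $2k-1$ moments. It is the spectral measure, at the first coordinate vector, of the $k\times k$ symmetric tridiagonal Jacobi matrix $J$ of the gamma law (Golub and Welsch, 1969). For shape $c/w$ and scale $w\beta$, the Laguerre recurrence gives the entries
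\[
J_{ii}=\beta(c+2iw)\quad(0\le i<k),\qquad
J_{i-1,i}=\beta[iw\{c+(i-1)w\}]^{1/2}\quad(1\le i<k).
\]
Since $kw=\kappa$ and $J$ is tridiagonal, $J-zI$ has norm $O(\kappa^{1/2})$ in the algebra of matrix-valued $H^s$ functions with the operator norm. The constants do not depend on $k$. Hence the nodes lie within $O(\kappa^{1/2})$ of $z(x)$. The new transform $f_w(e^{-uJ})_{00}$ and its first two $u$-derivatives are also within $O(\kappa^{1/2})$ of those of $\theta$ in $H^s$. As $\theta$ is interior, the resulting $\theta_n$ lies in $\Theta$ for small $\kappa$.

Given $(A^*,X)$ and a frailty value $z'$, survival probabilities and death densities are bounded multiples of $e^{-z'u}$ and $z'e^{-z'u}$, with $u\ge0$ bounded. For $z'\ge0$, their Taylor remainders after degree $2k-1$ are at most $e^{O(k)}(z')^{2k}/(2k-1)!$. The gamma law has $2k$th moment $\prod_{i<2k}\beta(c+iw)=e^{O(k)}$, and the Gauss rule has bounded support. The changes in $S$ and in total variation are therefore at most $e^{O(k)}/(2k-1)!=n^{-2+o(1)}$. \qed

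\end{document}
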